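# Mean-Field Control at Growing Depth: From Neighborhood Distributions to Centralized Optimality in log log N Hops

Claude

*Autonomous unpublished manuscript*

## Abstract

In mean-field control on sparse graphs, a meta-policy observes the empirical distribution of $k$-hop neighborhoods and broadcasts one local policy to all $N$ agents. We ask how large $k$ must be for this scheme to match a fully centralized controller. Without the mean field, the known answer is of order $\log N$. We show that with it, and with noisy states, the answer is of order $\log\log N$. The upper bound holds on every bounded-degree graph and needs no weak-interaction hypothesis. For $k\le c\log N$, the worst-case optimality gap is exactly of order $\min\{1,k^{-1}\log(k^{-1}\log N)\}$. Any amount of noise suffices if agents can tell their neighbors apart. If they cannot, a constant amount suffices, while weaker noise can leave the required depth at $\log N$. On random $d$-regular graphs, mean-field feedback passes from useless to optimal within a bounded number of hops of $\log_{d-1}\log N$.

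## 1 Introduction

Mean-field control (MFC) replaces the joint state of a large cooperative system by a population statistic. For agents on a sparse graph, Schmidt and Cui (2026) take this statistic to be the distribution of decorated rooted neighborhoods. Their controller has two levels. A meta-policy reads the neighborhood distribution and selects a local policy, which every agent then applies to its own neighborhood. They study this scheme as $N\to\infty$ with the depth fixed.

At fixed depth the scheme cannot match centralized control. A graph of large girth and its bipartite double cover have the same neighborhoods, but their maximum cuts can be very different. At unlimited depth, the neighborhood distribution encodes the entire system. This raises the question studied here: *at what depth does the neighborhood distribution become a sufficient statistic for centralized control?*

The double cover suggests depth $\log N$. We show that noise in the states reduces this exponentially. A noisy neighborhood with about $\log N$ agents usually occurs only once in the population, so it serves as an address for its root. Where neighborhoods grow quickly, they reach that size in about $\log\log N$ hops. Where they grow slowly, the graph can be cut cheaply into pieces that solve their own control problems.

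### 1.1 Related Work

Schmidt and Cui (2026) give a dynamic programming principle, a horizon-dependent locality theorem and an exponential truncation bound for their limiting problem. Decay results in networked reinforcement learning concern the value of localized or sufficiently smooth policies (Qu et al., 2022; Chakraborty et al., 2026). Our benchmark is the unrestricted optimum of the finite system.

**Graph limits.** Local weak limits do not determine centralized optima. Jiang et al. (2026) therefore use local-global convergence (Hatami et al., 2014) to prove convergence of optimal control values. Neighborhood distributions of constant depth approximately determine hyperfinite graphs (Newman and Sohler, 2013). We make no such structural assumption.

**Distributed algorithms and GNNs.** Low-diameter decompositions (Linial and Saks, 1993) give $(1-\varepsilon)$-approximations to problems such as maximum cut at radius $O(\varepsilon^{-1}\log N)$ (Censor-Hillel et al., 2017). This is optimal for local algorithms (Chang and Li, 2023), and it is the bound that the mean field improves. Le and Weber (2026) prove depth lower bounds for mean-pooled graph neural networks (GNNs) whose bounds do not depend on the graph size.

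**Shotgun assembly.** Mossel and Ross (2019) study exact reconstruction of a graph from its neighborhoods. For unlabeled sparse random graphs this needs radius of order $\log N$ (see also Mossel and Sun, 2015). We use their principle that unique neighborhoods can be glued together. In our setting the graph is arbitrary and a constant fraction of the neighborhoods may be non-unique.

**Techniques.** Our union bound over isomorphisms is in the spirit of Russell and Sundaram (1998). The random partition is that of Calinescu et al. (2005), with the volume-ratio analysis of Fakcharoenphol et al. (2004). Double covers and edge subdivision are standard in distributed lower bounds (see Chang and Li, 2023). Our weak-noise example combines the twists of Cai et al. (1992) with the graph of Feige et al. (1996). Noiseless gap constructions of this kind appear in O'Donnell et al. (2014) and Atserias and Dawar (2019).

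### 1.2 Core Contributions

We prove (i) an actor and a critic of depth $O(\varepsilon^{-1}\log\log N)$ that are $\varepsilon$-accurate on every bounded-degree graph; (ii) a matching lower bound, jointly in the depth, the population size and the noise level; (iii) that the noise hypothesis cannot be replaced by mere non-degeneracy; and (iv) an all-or-nothing threshold on random regular graphs at every noise level. The results concern information, and we place no limit on computation.

## 2 Background and Preliminaries

### 2.1 Decorated Neighborhoods

Let $G=(V,E)$ be a simple graph with $N$ vertices and maximum degree at most $\Delta$, where $\Delta\ge3$. Let $B_k(v)$ be the ball of radius $k$ around $v$. Given states $x\in\mathcal X^V$, the *$k$-type* $\tau_k(v)$ is the isomorphism class of $G[B_k(v)]$, rooted at $v$ and decorated by $x$. The *mean field* is
$$\mu_k(G,x)=\frac1N\sum_{v\in V}\delta_{\tau_k(v)}.$$
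A graph is *ported* if each vertex $v$ numbers its incident edges $1,\dots,\deg v$. In that case types include these numbers. Graphs are unported unless stated otherwise. We write $\log_+=\max\{\log,0\}$, and $H_2$ for the binary entropy in bits.

### 2.2 Large Girth and Concentration

We use two classical results.

**Large girth** (Erdős and Sachs, 1963). For $d,g\ge3$ and every even $n\ge4(d-1)^g$, there is a $d$-regular graph on $n$ vertices with girth at least $g$.

**Bounded differences** (McDiarmid, 1989). Suppose $f$ is a function of $N$ independent variables, and changing one variable changes $f$ by at most $a$. Then $\mathbb E e^{s(f-\mathbb Ef)}\le e^{s^2Na^2/8}$. Hence any $n$ such functions satisfy $\mathbb E\max_i(f_i-\mathbb Ef_i)\le a\sqrt{N\log n/2}$.

## 3 Mean-Field Control at Depth k

### 3.1 The Finite N-Agent System

A *model* has finite state and action spaces $\mathcal X,\mathcal U$, a horizon $T$, and the following data.

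- **Initial states:** the $x_0^v$ are independent with law $\nu$.
- **Dynamics:** given the past, the states $x_{t+1}^v\sim P(\cdot\mid\tau_1(v),u_t^v)$ are independent.
- **Objective:** $J=\frac1N\mathbb E\sum_{t<T}\sum_v r(\tau_1(v),u_t^v)$, where $0\le r\le1$.

Types are evaluated at $x_t$. Let $p$ be the largest atom of $\nu$ and of the laws $P(\cdot\mid\tau,u)$. For $p<1$ put
$$m=\frac{\log N}{\log(1/p)}.$$

A centralized controller sees $(G,x_t)$ and chooses every action. Its unnormalized value functions are given by $W_T^G=0$ and
$$Q_t^G(x,u)=\sum_v r(\tau_1(v),u^v)+\mathbb E\big[W_{t+1}^G(x')\mid x,u\big],\qquad W_t^G(x)=\max_uQ_t^G(x,u).$$
Its optimum is $J^*(G)=\mathbb EW_0^G(x_0)/N$.

### 3.2 Depth-k Policies

At each time, every agent draws an independent uniform seed in $[0,1]$. Seeds are not part of the state or of the mean field.

**Definition 1 (Depth-$k$ Policy).** A *$k$-local rule* is a measurable map that assigns an action to each isomorphism class of rooted $k$-balls decorated by states and seeds. In a *depth-$k$ policy*, a meta-policy chooses a rule at time $t$ from $(\mu_k(G,x_s))_{s\le t}$ and its own randomness, and all agents apply that rule.

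Let $J_k(G)$ be the supremum of $J$ over depth-$k$ policies. Let $J_k^{\rm ol}(G)$ be the supremum over open-loop policies, meaning fixed sequences of $k$-local rules. Both suprema allow the policy to be designed for $G$. We have $J_k^{\rm ol}\le J_k\le J^*$.

**Remark 1.** Agents may read the seeds in their ball, whereas in Schmidt and Cui (2026) they randomize independently. Some such convention is needed at any depth, since otherwise the ends of an isolated edge with equal states cannot reliably choose different actions. Our lower bounds also cover independent randomization, which is a special case.

### 3.3 Approximation Guarantee

**Assumption 1 (Noise).** Either (a) $p\le(3\Delta)^{-24}$, or (b) $p<1$ and graphs are ported.

Any model can be made to satisfy (a) by appending $O(\log\Delta)$ fresh random bits to each state. This does not change $J^*$.

**Theorem 1 (Sufficiency of the Mean Field).** *Suppose Assumption 1 holds. For $k\ge26$ put $h=\lfloor k/13\rfloor$, $\lambda=\max\{1/2,p^{1/4}\}$ and*
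$$\delta=\frac1h\log_+\frac{8m+2}{h}+\lambda^h.$$
*There are a depth-$k$ policy and functions $\widehat W_t$, depending only on the model, $\Delta$, $N$ and $k$, such that the following hold on every $G$, with $C_0=C_0(\Delta,T)$.*

1. *The policy uses only the current time and mean field, and its value is at least $J^*(G)-C_0\delta$.*
2. *Along the trajectory of any policy, $\mathbb E\big|\widehat W_t(\mu_k(G,x_t))-W_t^G(x_t)\big|\le C_0\delta N$.*

The proof is in Appendix A. Once $h\ge8m+2$, the error decays exponentially in $k$.

**Corollary 1 (Doubly Logarithmic Depth).** *For a fixed model satisfying Assumption 1 and $0<\varepsilon<1$, depth $O(\varepsilon^{-1}\log(2+\varepsilon\log N))$ suffices for $\varepsilon$-optimality on every graph.*

*Proof.* Take $h$ to be a large multiple of $\varepsilon^{-1}\log(2+\varepsilon m)$. ∎

## 4 Limits of Shallow Mean Fields

### 4.1 Short Readouts

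We first bound the value of feedback by the amount of information it carries.

**Proposition 1 (Value of a Readout).** *Let $k\ge1$. Suppose that at each time the meta-policy sees the mean field only through a summary taking at most $e^I$ values on $G$. Then*
$$J\le J_k^{\rm ol}(G)+T\max_v|B_{Tk}(v)|\,\sqrt{\frac{TI}{2N}}.$$

At depth $O(\log\log N)$, a pooled GNN embedding must therefore carry $N/\operatorname{polylog}N$ bits to gain a constant over the best open-loop policy for $G$.

### 4.2 The Sharp Truncation Error

The *cut model* has $\Delta=3$, $T=2$, $\mathcal U=\{0,1\}$ and $\mathcal X=[q]\times\{0,1\}$, where $q\ge2$. The first coordinate of a state, its *mark*, is fresh and uniform at each time. The second, its *bit*, starts at $0$ and then copies the agent's action. The reward is one third of the number of neighbors with a different bit. Here $p=1/q$ and $m=\log_qN$.

**Theorem 2 (Matching Lower Bound).** *There are absolute constants $c>0$ and $N_0$ with the following property. For $q\ge2$, $N\ge N_0$ and $1\le k\le2^{-16}m$, some graph on $N$ vertices satisfies, in the cut model,*
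$$J^*(G)-J_k(G)\ge c\min\Big\{1,\frac1k\log\frac mk\Big\}.$$
*This holds with or without ports.*

In this range Theorem 1 is thus sharp up to constants, under either part of Assumption 1. Substituting a small multiple of $\varepsilon^{-1}\log(\varepsilon m)$ for $k$ shows that Corollary 1 is sharp whenever $\varepsilon$ is small and $\varepsilon m$ is large.

**Remark 2.** The cut model has horizon two, and its transitions do not depend on the states. So neither depth $T$ nor an $N$-independent exponential truncation bound is valid against the centralized optimum, even without dynamic interaction.

### 4.3 Weak Noise

The *independent-set model* has the same bits and horizon. Its marks are Bernoulli$(\eta)$, and an agent earns $1$ if its bit is $1$ and all neighboring bits are $0$.

**Theorem 3 (Weak Noise Does Not Help).** *Let $\Delta=21$ and $0<\eta\le10^{-4}$. There is an absolute $c>0$ such that, for every large $N$ divisible by $32$, some unported graph satisfies, in the independent-set model,*
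$$J^*(G)-J_k(G)\ge\frac1{250}\qquad\text{for all }k\le c\log N.$$

Depth $O(\varepsilon^{-1}\log N)$ suffices for every model (Remark 3). For unported graphs with $\Delta=21$ and small fixed $\varepsilon$, the worst-case depth is therefore $\Theta(\log N)$ under weak noise and $\Theta(\log\log N)$ under strong noise.

### 4.4 An All-or-Nothing Threshold

Call a $d$-regular graph *tree-like* if all but at most $\sqrt N$ vertices have an acyclic ball of radius $\sqrt{\log N}$. By the usual first-moment count of short cycles, a uniformly random $d$-regular graph is tree-like with probability tending to one.

**Theorem 4 (Threshold on Regular Graphs).** *Fix $d\ge3$ and any model with $p<1$. There is a constant $C_1$ such that, for large $N$ and every tree-like $d$-regular $G$,*
$$J_k(G)\le J_k^{\rm ol}(G)+N^{-1/5}\qquad\text{if }1\le k\le\log_{d-1}\log N-C_1,$$
$$J_k(G)\ge J^*(G)-C_1N^{-1/2}\qquad\text{if }k\ge\log_{d-1}\log N+C_1.$$

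The two regimes can be far apart. On random $d$-regular graphs, local rules find independent sets of density at most $(1+o_d(1))\frac{\log d}d$ (Rahman and Virág, 2017). The optimum is $(2+o_d(1))\frac{\log d}d$ (Frieze and Łuczak, 1992). In the independent-set model the value thus grows by a factor of at least $2-o_d(1)$ over a bounded number of hops.

## 5 Conclusion and Discussion

Under Assumption 1, the neighborhood distribution becomes sufficient for centralized control at depth of order $\log\log N$, and in the worst case no earlier. It does so by addressing agents individually. Proposition 1 shows that a readout of nearly linear length is unavoidable at this depth.

Our meta-policy solves a centralized problem, which may be computationally hard, and the constant $C_0$ is exponential in $T$. We have not located the noise level separating Theorems 1 and 3. Unbounded degrees and infinite horizons also remain to be treated.

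## A Proof of Theorem 1

We first reduce the problem to a single time step.

**Lemma 1.** *The functions $Q_t^G$ and $W_t^G$ are additive over disjoint unions of graphs. Deleting one edge changes each of them by at most $L=T(\Delta+1)^T$.*

*Proof.* Additivity follows by backward induction.

Let $F$ and $F'$ differ in one edge $vw$, and measure distances in the larger graph. Realize each transition as a function of the 1-type, the action and an independent uniform variable. Start both systems from $(x,u)$ at time $t$ and use the same uniform variables. In both, play the actions of an optimal controller for $F$. These actions depend only on past randomness, so in $F'$ they earn at most $Q_t^{F'}(x,u)$ in expectation.

By induction, the 1-types at time $t+j$ differ only inside $B_{j+1}(v)$. The total rewards therefore differ by at most $\sum_{j=1}^T|B_j(v)|\le L$. This gives $Q_t^F\le Q_t^{F'}+L$. Exchange $F$ and $F'$, and maximize over $u$. ∎

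Fix $t$ and $x$. For $S\subseteq V$ write
$$W(S)=W_t^{G[S]}(x|_S),\qquad \operatorname{Reg}(S,u)=W(S)-Q_t^{G[S]}(x|_S,u|_S).$$
Both lie in $[0,T|S|]$. If $S$ is partitioned into sets $S_i$ with $e$ edges between different parts, Lemma 1 gives
$$\Big|W(S)-\sum_iW(S_i)\Big|\le Le,\qquad\Big|\operatorname{Reg}(S,u)-\sum_i\operatorname{Reg}(S_i,u)\Big|\le2Le.\tag{1}$$
For any policy, telescoping the Bellman equation gives
$$N(J^*-J)=\sum_{t<T}\mathbb E\big[W_t^G(x_t)-Q_t^G(x_t,u_t)\big].\tag{2}$$
Conditionally on the past, the coordinates of $x_t$ are independent with atoms at most $p$. It therefore suffices to bound $\mathbb E\operatorname{Reg}(V,u)$ for every such product law of $x$.

Put $R=8h$ and $M=\max\{h,\lceil8m\rceil+1\}$. We use the following terms.

- A vertex $v$ is *narrow* if $|B_{7h}(v)|<M$.
- A vertex is an *anchor* if no other vertex has its $R$-type. That type is its *name*.
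- A *pocket* is a component of the graph induced on the non-anchors that has fewer than $h$ vertices and is adjacent to an anchor.
- The *core* $K$ is the union of all anchors and pockets.

**Lemma 2.** *If $v$ is not narrow, then $\mathbb P(v\notin K)\le16\Delta\lambda^h$.*

*Proof.* Every $w\in B_h(v)$ has $|B_R(w)|\ge M$.

A fixed injection $\varphi:S\to V$ that moves $j$ vertices preserves states with probability at most $p^{j/2}$. Indeed, the graph formed by the pairs $\{w,\varphi(w)\}$ with $w\ne\varphi(w)$ has a spanning forest with at least $j/2$ edges. Expose each tree from a root. Each edge imposes an equality of conditional probability at most $p$.

*Case (b).* For $w\ne v$ there is at most one port-preserving rooted isomorphism $B_R(v)\to B_R(w)$. It has no fixed point, since following ports from a fixed point would show that $v$ is fixed. Hence $v$ fails to be an anchor with probability at most $Np^{M/2}\le p^{M/4}\le\lambda^h$.

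*Case (a).* Call $w$ *bad* if there are a connected set $S\ni w$ of size $s\ge h$ and an injection $\varphi:S\to V$ such that:

- $\varphi$ maps edges to edges and preserves states;
- $\varphi$ moves at least $(s-1)/2$ vertices;
- $\varphi$ has a fixed point, or $s\ge M$.

At most $(e\Delta)^{s-1}$ connected sets of size $s$ contain $w$. Each admits at most $N\Delta^{s-1}$ edge-preserving maps, of which at most $s\Delta^{s-1}$ have a fixed point. We have $s\le2^{s-1}$ and $2e\Delta^2p^{1/8}\le1/(2\Delta)$. For $s\ge M$ we also have $Np^{(s-1)/8}\le1$. Therefore
$$\mathbb P(w\text{ is bad})\le\sum_{s\ge h}s\,(e\Delta^2p^{1/4})^{s-1}+N\sum_{s\ge M}(e\Delta^2p^{1/4})^{s-1}\le4(2\Delta)^{1-h}.$$
Since $|B_h(v)|\le2\Delta^h$, with probability at least $1-16\Delta2^{-h}$ no vertex of $B_h(v)$ is bad. We show that $v\in K$ on this event. Let $\Gamma$ be the automorphism group of $(G,x)$.

*Step 1: a vertex $w\in B_h(v)$ is an anchor if and only if $\Gamma$ fixes it.* Anchors are clearly fixed. Conversely, let $\varphi:B_R(w)\to B_R(w')$ be a decorated rooted isomorphism with $w'\ne w$. Let $S$ be the component of $w$ among the vertices moved by $\varphi$.

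If $S=B_R(w)$, then $w$ is bad. So $S$ has a neighbor $z$ fixed by $\varphi$. As $S\cup\{z\}$ does not witness badness, $|S|+1<h$. Thus $S\subseteq B_{R-1}(w)$ and $\varphi(S)\subseteq B_{R-1}(w')$.

It follows that $\varphi$ fixes the outer boundary $\partial S$ pointwise, and that $\partial S$ is also the outer boundary of $\varphi(S)$. So $S$ and $\varphi(S)$ are components of $G-\partial S$, and they are equal or disjoint. If they are equal, extend $\varphi|_S$ by the identity. Otherwise use $\varphi$ on $S$, $\varphi^{-1}$ on $\varphi(S)$, and the identity elsewhere. In both cases we obtain an element of $\Gamma$ that moves $w$.

*Step 2: if $v$ is not an anchor, it lies in a pocket.* Let $S$ be the component of $v$ among the vertices not fixed by $\Gamma$. A uniform element of $\Gamma$ moves each vertex of $S$ with probability at least $1/2$. So some $\varphi\in\Gamma$ moves at least half of $S$.

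If $S$ were a component of $G$, then $|S|\ge M$ and $v$ would be bad. So $S$ has a neighbor $z$ fixed by $\Gamma$, and again $|S|+1<h$. Hence $S\cup\partial S\subseteq B_h(v)$, and Step 1 shows that $S$ is a pocket. ∎

**Lemma 3.** *The mean field $\mu_{9h}(G,x)$ determines the list of names and a decorated graph $\widehat K$ isomorphic to $(G[K],x|_K)$. Given these, each agent can decide from its $9h$-ball whether it lies in $K$. From its seeded $10h$-ball, each $v\in K$ can compute $\iota(v)$, for one common isomorphism $\iota:(G[K],x|_K)\to\widehat K$.*

*Proof.* The names are the $R$-types of mass $1/N$. Membership in $K$ is decided by exploring non-anchors within distance $h$, which needs radius $h+R=9h$.

Say that two pockets have the same *shape* if some state-preserving isomorphism between them preserves adjacency to each individual anchor. A pocket adjacent to an anchor $a$ lies in $B_h(a)$, together with all its adjacent anchors. The type $\tau_{9h}(a)$ is the unique atom of $\mu_{9h}$ extending the name of $a$. It reveals the state of $a$, the names of the anchors adjacent to $a$, and the number of adjacent pockets of each shape. Distinct pockets are non-adjacent, so these data determine $\widehat K$.

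An anchor finds its image by its name. Now let $v$ lie in a pocket. All pockets of that shape are adjacent to the same anchors, so they and those anchors lie in $B_{2h}(v)$. Order the vertices of these pockets by their seeds. Consider the decorated isomorphisms from their union onto the corresponding union in $\widehat K$ that respect adjacency to named anchors, and choose the lexicographically first. All agents in the union make the same choice. ∎

Narrow vertices are handled by a random partition. The meta-policy draws $\rho$ uniformly from $\{h+1,\dots,2h\}$. The *center* of $v$ is the vertex of smallest seed in $B_\rho(v)$, and vertices with the same center form a *cluster*. Two vertices of a cluster are within distance $4h$. A cluster is *narrow* if it contains a narrow vertex. Let $D$ be the set of edges that leave narrow clusters.

**Lemma 4.** $\mathbb E|D|\le\Delta Nh^{-1}\log(M/h)$.

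*Proof.* An edge can belong to $D$ only if one of its ends is within distance $4h$ of a narrow vertex. Fix such an edge $vw$ and put $n_j=|B_j(v)\cup B_j(w)|$. Then $n_{2h}<M$.

If the smallest seed of $B_\rho(v)\cup B_\rho(w)$ lies in $B_{\rho-1}(v)\cup B_{\rho-1}(w)$, then $v$ and $w$ have the same center. So
$$\mathbb P(vw\in D)\le\frac1h\sum_{\rho=h+1}^{2h}\Big(1-\frac{n_{\rho-1}}{n_\rho}\Big)\le\frac1h\log\frac{n_{2h}}{n_h}.$$
Either $n_h\ge h$, or $B_h(v)$ is a whole component and $n_{2h}=n_h$. Summing over edges proves the lemma. ∎

*Proof of Theorem 1.* Let $Y$ be the union of the narrow clusters, and put $A=K\setminus Y$ and $Z=V\setminus(K\cup Y)$. No narrow vertex lies in $Z$, so Lemma 2 gives $\mathbb E|Z|\le16\Delta\lambda^hN$.

The meta-policy computes a maximizer $\hat u$ of $Q_t^{\widehat K}$ and broadcasts the following rule.

- Agents in a narrow cluster $C$ play a maximizer of $Q_t^{G[C]}(x|_C,\cdot)$, breaking ties lexicographically in the order of their seeds.
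- An agent $v\in A$ plays $\hat u(\iota(v))$.
- Agents in $Z$ play a fixed action.

Radius $11h$ suffices to find one's cluster and decide whether it is narrow. With Lemma 3, this shows that the rule is $k$-local. Let $u$ be the resulting joint action.

We have $\operatorname{Reg}(K,\hat u\circ\iota)=0$. Applying (1) to $K=A\cup(K\cap Y)$ gives $\operatorname{Reg}(A,u)\le2L|D|$. Next partition $V$ into $A$, $Z$ and the narrow clusters. At most $|D|+\Delta|Z|$ edges join different parts, and each narrow cluster has zero regret. So
$$\operatorname{Reg}(V,u)\le4L|D|+(2L\Delta+T)|Z|.$$
Part 1 follows from (2), Lemma 4 and the bound on $\mathbb E|Z|$.

For part 2, define
$$\widehat W_t=W(K)+\mathbb E_{\rho,\text{seeds}}\sum_{C\text{ narrow}}\big[W(C)-W(C\cap K)\big].$$
Share each summand equally among the members of $C$. A member's expected share is determined by its $13h$-type and the list of names. Hence $\widehat W_t$ is a function of $\mu_k(G,x)$.

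Apply (1) to the above partition of $V$, and to the partition of $K$ into $A$ and the sets $C\cap K$. This gives
$$|\widehat W_t-W(V)|\le\mathbb E_{\rho,\text{seeds}}\big[2L|D|+(L\Delta+T)|Z|\big].$$
Averaging over $x$ completes the proof. ∎

**Remark 3.** With $M=\max\{h,N+1\}$ instead, every vertex is narrow and $Z$ is empty. The same proof then gives a gap $O(k^{-1}\log N)$ for every model, without using the mean field.

## B Proof of Proposition 1

Condition on the meta-policy's own randomness. The sequence of rules it uses then belongs to a fixed set $\Sigma$ of size at most $e^{TI}$.

Let $\omega_v$ collect the initial state, seeds and transition variables of agent $v$. For $\sigma\in\Sigma$, let $f_\sigma(\omega)$ be the total reward when $\sigma$ is run in open loop. By induction, $x_t^v$ depends only on $\omega$ in $B_{tk}(v)$, so each reward of $v$ depends only on $\omega$ in $B_{Tk}(v)$. Changing one $\omega_v$ thus changes $f_\sigma$ by at most $a=T\max_v|B_{Tk}(v)|$.

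The realized total reward is at most $\max_{\sigma\in\Sigma}f_\sigma(\omega)$. By bounded differences, its expectation is at most $NJ_k^{\rm ol}+a\sqrt{NTI/2}$. ∎

## C Proof of Theorem 2

Put
$$j=\Big\lfloor\log_2\frac m{96k}\Big\rfloor,\qquad\ell=\lceil k/j\rceil,\qquad n=2\Big\lfloor\frac N{12\ell}\Big\rfloor.$$
Since $m/k\ge2^{16}$, we have $j\ge\frac12\log_2(m/k)$. Also $\ell\le k\le2^{-16}\log_2N$. For large $N$ it follows that $n\ge N/(7\ell)$, and that there is a cubic graph $H$ on $n$ vertices with girth greater than $2k+3$.

**Construction.** Because $H_2(1/20)<1/3$, we have $2^n\,2^{H_2(1/20)\cdot3n/2}<2^{3n/2}$. So there is $\sigma\in\mathbb F_2^{E(H)}$ such that every $y\in\mathbb F_2^{V(H)}$ violates at least $3n/40$ of the equations $y_v+y_w=\sigma_{vw}$.

Replace each edge $e$ by a path whose length lies in $\{\ell,\ell+1\}$ and has parity $\sigma_e$. The resulting graph $F$ has at most $3n\ell$ vertices. If a two-coloring cuts every edge of a path, it satisfies the corresponding equation. Hence every two-coloring of $F$ leaves at least $3n/40$ edges uncut.

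Let $G$ be the bipartite double cover of $F$, padded with isolated vertices to size $N$. In the ported case, lift any ports from $F$.

**Open-loop policies.** The total reward is $2/3$ of the number of edges cut by $u_0$. A centralized controller cuts every edge of $G$. The covering map is an isomorphism on $(k+1)$-balls, so a fixed rule cuts an edge of $G$ with the same probability as its image in $F$. It therefore leaves at least $3n/20$ edges of $G$ uncut in expectation, and
$$J^*-J_k^{\rm ol}\ge\frac n{10N}\ge\frac1{70\ell}.$$

**Feedback.** A path of length at most $k$ in $G$ has at most $j$ interior vertices of degree three. So every $k$-ball is a tree with at most $\beta=4k2^j\le m/24$ vertices.

Its type is determined by listing, in breadth-first order, each vertex's degree, port to its parent, and state. There are at most $24q\le q^6$ choices per vertex. Hence at most $q^{12\beta}\le\sqrt N$ types can occur, and the mean field takes at most $(N+1)^{\sqrt N}$ values.

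Since $|B_{2k}(v)|\le\beta^2$ and $\ell\le m\le\log_2N$, Proposition 1 gives
$$J_k-J_k^{\rm ol}\le2m^2N^{-1/4}\sqrt{\log(N+1)}\le\frac1{140\ell}$$
for large $N$. Thus $J^*-J_k\ge1/(140\ell)\ge\min\{1,j/k\}/280$. ∎

## D Proof of Theorem 3

**Construction.** Take a $12$-regular graph on $N/16$ vertices with girth of order $\log N$, and form its bipartite double cover. Split each left vertex into three vertices of degree $4$, called *variables*. Split each right vertex into four vertices of degree $3$, called *constraints*. Neither operation reduces the girth.

The resulting graph $H$ has $n=3N/16$ variables and $N/4$ constraints. Put $R=k+1$. If the constant in the theorem is small enough, $H$ has girth greater than $4R+3$.

Identify each constraint $c$ with its three variables. For a binary vector $\sigma$ indexed by constraints, define a graph $G_\sigma$ as follows. Its vertices are the pairs $(c,\alpha)$ with $\alpha\in\mathbb F_2^c$ and $\sum_{i\in c}\alpha_i=\sigma_c$. Two vertices are adjacent if they give different values to a common variable.

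This graph has $N$ vertices and degree $3+3\cdot3\cdot2=21$. Its independence number is the largest number of equations $\sum_{i\in c}y_i=\sigma_c$ that can hold simultaneously. We take $G=G_0$, so $J^*(G)=1/4$.

**Most constraints can be twisted.** Let $x$ be the initial state. A constraint is *clean* if its four vertices have mark $0$. For $i\in c$, define freeness recursively:

- $i$ is always *$0$-free from $c$*;
- $i$ is *$(j+1)$-free from $c$* if every other constraint $c'\ni i$ is clean and has a variable $i'\ne i$ that is $j$-free from $c'$.

Let $f_j$ be the largest probability, over pairs $i\in c$, that $j$-freeness fails. For $j<R$, the events for the two candidates $i'$ depend on disjoint subtrees. So $f_{j+1}\le3(4\eta+f_j^2)$, and by induction $f_j\le0.002$ for all $j\le R$.

Let $\mathcal F$ be the set of clean constraints $c$ whose three variables are all $R$-free from $c$. Each constraint lies outside $\mathcal F$ with probability less than $0.01$. By Markov's inequality, with probability at least $0.9$ we have $|\mathcal F|\ge0.9\cdot N/4=1.2n$. Fix such an $x$.

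Since $H_2(1/50)<1/6$, we have $2^n2^{H_2(1/50)|\mathcal F|}<2^{|\mathcal F|}$. So there is a vector $\sigma$ supported on $\mathcal F$ for which every assignment violates at least $|\mathcal F|/50$ equations. Decorate $G_\sigma$ by states $x'$ that equal $(0,0)$ over clean constraints and agree with $x$ over all others.

**The twist is invisible.** We claim that $\mu_R(G_0,x)=\mu_R(G_\sigma,x')$. Fix a constraint $c_0$, and let $\mathcal T$ be its ball of radius $2R+1$ in $H$. This is a tree rooted at $c_0$.

For each $c\in\mathcal T$ with $\sigma_c=1$, select variables as follows. First select one child variable of $c$, which is $R$-free from $c$. Whenever a $j$-free variable has been selected, select a $(j-1)$-free child variable of each of its child constraints in $\mathcal T$. There are at most $R$ levels of constraints below $c$, so this is always possible.

The selected set meets $c$ once and every other constraint of $\mathcal T$ zero or two times. It meets no unclean constraint of $\mathcal T$. Let $z$ be the sum modulo $2$ of the indicators of these sets, over all such $c$.

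The map $(c,\alpha)\mapsto(c,\alpha+z|_c)$ is then an isomorphism between the parts of $G_0$ and $G_\sigma$ over $\mathcal T$. It is the identity over unclean constraints, so it preserves states. These parts contain the $R$-balls of all vertices over $c_0$. The four vertices over $c_0$ therefore have the same multiset of $R$-types in both graphs. Summing over $c_0$ proves the claim.

**Conclusion.** For a fixed $k$-local rule used at time $0$, the expected reward over the seeds is a linear functional of the initial $\mu_{k+1}$. Whichever rule the meta-policy chooses on $(G_0,x)$, it earns the same on $(G_\sigma,x')$. This is at most $\frac14-\frac{|\mathcal F|}{50N}\le\frac14-\frac{0.9}{200}$. Hence $J^*-J_k\ge0.81/200>1/250$. ∎

## E Proof of Theorem 4

**Below the threshold.** We have $|B_k(v)|\le3(d-1)^k\le3(d-1)^{-C_1}\log N$. For large $C_1$, each ball therefore has at most $N^{1/20}$ decorations. Up to isomorphism, $G$ has at most $\sqrt N+1$ undecorated $k$-balls.

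Proposition 1 thus applies with $I=2N^{11/20}\log(N+1)$ and $|B_{Tk}(v)|\le3(\log N)^T$. It gives $J_k-J_k^{\rm ol}\le N^{-9/40+o(1)}\le N^{-1/5}$.

**Above the threshold.** Label the leaves of a complete $(d-1)$-ary tree of depth $j$ independently from $\mathcal X$, using laws with atoms at most $p$. Let $a_j$ be the supremum, over such laws, of the largest probability of an isomorphism class of the labeled tree.

We first show that $a_j\to0$. Each leaf law has an atom in $[1/|\mathcal X|,p]$. So some symbol has probability in this interval at a fraction at least $1/|\mathcal X|$ of the leaves. Its number of occurrences is an isomorphism invariant. That number is a sum of independent Bernoulli variables whose variance tends to infinity, uniformly over the laws. By the Berry–Esseen theorem, its largest atom tends to zero.

Matching the subtrees of the root gives $a_{j+1}\le(d-1)!\,a_j^{d-1}$. Thus $b_j=(d-1)!\,a_j$ satisfies $b_{j+1}\le b_j^{d-1}$. It follows that $a_j\le\exp(-c(d-1)^j)$ for some $c>0$ and all large $j$. We may therefore choose $R=\log_{d-1}\log N+O(1)$ with $a_{R-1}\le N^{-3}$.

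Suppose $B_{3R}(v)$ is acyclic and $w\ne v$. Some branch of $B_R(v)$ has all its leaves outside $B_R(w)$. If $w$ is within distance $2R$ of $v$, take a branch that does not lead toward $w$. Otherwise take any branch.

Condition on all states except those at these leaves. The equality $\tau_R(v)=\tau_R(w)$ requires this branch to match one of the $d$ branches at $w$, which has probability at most $d\,a_{R-1}$. So the $R$-type of $v$ is unique with probability at least $1-dN^{-2}$.

Let $K$ be the set of vertices with unique $R$-type. At each time, $\mathbb E|V\setminus K|\le\sqrt N+d/N$. For $k\ge R+1$, the mean field determines the decorated graph $G[K]$, with vertices named by their $R$-types. The meta-policy broadcasts a maximizer of $Q_t^{G[K]}$, indexed by these names, and all other agents play a fixed action. By (1), the regret is at most $(2Ld+T)|V\setminus K|$. Equation (2) now gives $J^*-J_k=O(N^{-1/2})$. ∎
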